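# Minimum-loss fair risk scores are PosSLP-hard to find, already for two groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,S,Y)$ consist of a feature with finitely many values, a group $S\in\{1,2\}$ and a binary outcome, and suppose that the groups have the same base rate. A randomized score $V$ that sees only $X$ is fair in the sense of Kleinberg, Mullainathan and Raghavan if it is calibrated within groups and balanced for both classes:
$$\mathbb E[Y\mid V,S]=V,\qquad \mathbb E[V\mid Y,S]=\mathbb E[V\mid Y].$$
These authors asked whether a fair score of minimum loss can be found in polynomial time. We show that it cannot, unless the arithmetic-circuit sign problem PosSLP is in P. It is PosSLP-hard even to approximate, within an inverse polynomial, the score that optimal solutions give to one specified feature value. We also show that comparing the minimum loss with a rational number is at least as hard as the sum-of-square-roots problem, and that this loss can have exponential algebraic degree.

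## 1 Introduction

Kleinberg et al. (2017) proved that calibration within groups and balance for both classes are compatible only when prediction is perfect or base rates are equal. Chouldechova (2017) obtained a related result for classifiers. With equal base rates the constant score is fair, so one can ask for the most accurate fair score. Kleinberg et al. showed that the existence of a non-trivial *deterministic* fair score is NP-complete. For their main model, which allows randomization, they left open whether a fair score of minimum loss can be found in polynomial time (Section 4.1 of their paper).

Several neighbouring problems have algorithms. Pleiss et al. (2017) equalize one cost of calibrated scores by withholding information from one group. Reich and Vijaykumar (2021) compute calibrated scores whose thresholded decisions have equal error rates. Both methods use the group when scoring. Feng and Tang (2025) optimize a predictor under a calibration budget for a single population. On the negative side, Qiao (2026) proves hardness of computing the distance to calibration. None of these works decides the question for randomized, group-blind scores.

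We give a negative answer in the original two-group model, assuming that PosSLP is not in P. Our reduction makes the optimal score of one feature value depend on the sign of an arithmetic circuit. Logarithmically many bits of that score reveal the sign, so the obstacle persists however the algorithm represents irrational numbers. Hardness of this kind is known for semidefinite feasibility (Tarasov and Vyalyi, 2008) and for approximating an exact Nash equilibrium (Etessami and Yannakakis, 2010). The difficulty here is that each score value is subject to only two calibration equations, and an instance has no way of listing which feature values may share a score.

**Organization.** Section 2 states the problem. Section 3 gives the results and builds the hard instances. Sections 4 and 5 discuss their scope, and Section 6 contains the remaining proofs.

**Notation.** We write $\mathbb E_s$ for expectation given $S=s$, and $\mathbf w=(w',w'')$ for vectors of $\mathbb R^2$. Inputs are rational numbers written in binary. Constants in $O(\cdot)$ are absolute.

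## 2 Setup and general goal

The feature $X$ takes values in a finite set $I$, whose elements we call *types*.

**Definition 2.1 (Instance).** An instance specifies the laws $\mu_1,\mu_2$ of $X$ in the two groups, and risks $p_i=\mathbb P(Y=1\mid X=i,S=s)$ that do not depend on $s$. We assume equal base rates: $\mathbb E_1p_X=\mathbb E_2p_X=\rho\in(0,1)$.

**Definition 2.2 (Fair assignment).** An assignment is a score $V\in[0,1]$ with finitely many values that is independent of $(S,Y)$ given $X$. It is *calibrated* if $\mathbb E[Y\mid V,S]=V$. It is *fair* if in addition $\mathbb E[V\mid Y,S]=\mathbb E[V\mid Y]$. Its *loss* is $\mathbb E|V-Y|$.

Let $\mathcal R_s=\mathbb E_s(p_X-V)^2$. Calibration gives $\mathbb E_sV=\rho$ and $\mathbb E_s[VY]=\mathbb E_sV^2=\mathbb E_sp_X^2-\mathcal R_s$. A calibrated assignment is therefore fair if and only if
$$\mathcal R_2-\mathcal R_1=\sum_i(\mu_2-\mu_1)(i)\,p_i^2, \tag{1}$$
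and its loss is then $2(\rho-\mathbb E_1p_X^2+\mathcal R_1)$. Both sides of (1) depend on the groups only through the signed measure $\mu_2-\mu_1$. Chzhen and Schreuder (2020) use the same property of group-blind rules to equalize risks in regression.

**Example 2.3 (Identical groups).** If $\mu_1=\mu_2$, the Bayes score $V=p_X$ is fair and optimal.

**Example 2.4 (Visible groups).** Suppose that $\mu_1,\mu_2$ have disjoint supports and $\mathbb E_1p_X^2\le\mathbb E_2p_X^2$. Use $p_X$ in group 1. In group 2, replace $p_X$ by $\rho$ with the probability that makes (1) hold, as in Pleiss et al. (2017). This assignment is fair, and it is optimal because $\mathcal R_1=0$.

The open case lies between these two, where the feature carries partial information about the group.

> **Main question** (Kleinberg et al., 2017). Can a fair assignment of minimum loss be found in polynomial time?

**Exact arithmetic: a reminder.** A straight-line program $\Pi$ starts from $1$ and repeatedly adds, subtracts or multiplies two earlier values. PosSLP asks whether its output $\operatorname{val}(\Pi)$ is positive. Allender et al. (2009) show that, on Boolean inputs, polynomial time with a PosSLP oracle equals polynomial time with unit-cost exact rational arithmetic. They also place PosSLP in the counting hierarchy.

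If PosSLP were in P, one could decide $\sum_l\sqrt{n_l}\le n_0$ for integers $n_l$ in polynomial time, a question that goes back to Garey et al. (1976). Under an algebraic conjecture, it would even follow that $\mathrm{NP}\subseteq\mathrm{BPP}$ (Bürgisser and Jindal, 2024).

## 3 Description of the hard instances

**Theorem 3.1.** *From a straight-line program $\Pi$ one can compute in polynomial time an instance, a type $T$, and rationals $\tau$ and $\Delta\ge1/\operatorname{poly}(|\Pi|)$ with the following properties. Fair assignments of minimum loss exist. All of them give $T$ the same score $v^*$ with probability one, and*
$$v^*\ge\tau+\Delta\ \text{ if }\operatorname{val}(\Pi)>0,\qquad v^*\le\tau-\Delta\ \text{ otherwise.}$$

**Theorem 3.2.** *From positive integers $n_1,\dots,n_k$ one can compute in polynomial time an instance with $3k+6$ types, and rationals $c_0$ and $c_1>0$, such that the minimum fair loss is $c_0+c_1\sum_l\sqrt{n_l}$. For distinct primes $n_l$, this loss has degree $2^k$ over $\mathbb Q$.*

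We first pass to a problem without the balance constraint, whose optimal solutions are certified by prices. We then arrange the types along paths so that the prices evaluate $\Pi$. Price certificates are standard in information design (Dworczak and Martini, 2019).

**Pooling problems.** In a pooling problem, type $i$ has a position $u_i\in[0,L]$, a supply $m_i>0$ and a direction $\mathbf w_i\in\mathbb R^2$. There are two kinds of types.

- An *ordinary* type has $u_i>0$ and $\mathbf w_i=(1,\sigma_i)$ with $\sigma_i>0$. We identify it with the point $P_i=(u_i,y_i)$, where $y_i=\sigma_iu_i$.
- A *catalyst* has direction $(0,1)$. One catalyst, called *free*, has position $0$.

A *pool* with score $v$ is a vector $q\ge0$ such that $\sum_iq_i(u_i-v)\mathbf w_i=0$. A *plan* is a finite family of pools with sum $m$. Given ordinary types with $u_i<v<u_j$ and a catalyst $c$, the weights
$$q_i=\frac1{v-u_i},\qquad q_j=\frac1{u_j-v},\qquad q_c=\frac{\sigma_i-\sigma_j}{u_c-v} \tag{2}$$
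form a pool whenever $q_c\ge0$.

**Definition 3.3 (Certificate).** A certificate consists of a function $\beta:[0,L]\to[0,\infty)$ and prices $z_i\ge0$. Prices are positive for ordinary types and zero for the free catalyst. For every $v\in[0,L]$, all ordinary types with $u_i<v<u_j$, and every catalyst $c$, we require
$$\Phi_{ij}(v):=\frac{z_i}{v-u_i}+\frac{z_j}{u_j-v}-(y_j-y_i)-\beta(v)(\sigma_j-\sigma_i)\ge0, \tag{C1}$$
$$z_c\ge(u_c-v)(u_c+\beta(v)). \tag{C2}$$
The pool (2) is *tight* if its two inequalities are equalities. A plan is *certified* if it consists of nonnegative multiples of tight pools and a pool containing only the free catalyst.

**Lemma 3.4.** *From a pooling problem one can compute in polynomial time an instance with five more types, and rationals $c_0$ and $c_1>0$, such that the following holds whenever a certificate and a certified plan exist.*

1. *The minimum fair loss is attained and equals $c_0-c_1\sum_im_iz_i$.*
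2. *If an optimal assignment gives an ordinary type $i$ the score $v/(14L)$ with positive probability, then $\Phi_{ij}(v)=0$ or $\Phi_{ji}(v)=0$ for some $j$.*

*Proof.* Let $\chi(\mathbf w)=2w'+w''$ and $M=\sum_im_i\chi(\mathbf w_i)$. Add five types with directions $(1,\sigma)$ and price zero:

| position $u$ | $2L$ | $3L$ | $4L$ | $13L$ | $14L$ |
|---|---|---|---|---|---|
| $\sigma$ | $0$ | $0$ | $-3$ | $-1$ | $-3$ |
| $\chi$ | $2$ | $2$ | $-1$ | $1$ | $-1$ |

The first two have supply $M$. The last three supplies solve the Vandermonde system
$$\sum_im_i\chi(\mathbf w_i)\,(1,u_i,u_i^2)=(0,0,ML^2), \tag{3}$$
where the sum runs over all types. To see that they are positive, let $j$ be one of these three types, and let $f$ be the monic quadratic that vanishes at the positions of the other two. Since $f\ge L^2$ on $[0,3L]$, equation (3) gives $m_j\chi(\mathbf w_j)f(u_j)\le ML^2-5ML^2<0$. In all three cases $\chi(\mathbf w_j)f(u_j)<0$, so $m_j>0$.

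Define the instance by
$$p_i=\frac{u_i}{14L},\qquad \mu_1(i)\propto m_i(4w_i'+w_i''),\qquad \mu_2(i)\propto m_i(6w_i'+2w_i'').$$
The two weights are nonnegative and differ by $m_i\chi(\mathbf w_i)$. By (3), the groups have the same normalizing constant and the same base rate.

Calibrated assignments correspond to plans of the enlarged problem, through $q_i=m_i\,\mathbb P(V=v/(14L)\mid X=i)$. For a plan, set
$$\mathbf R=\sum_{\text{pools}}\sum_iq_i(u_i-v)^2\mathbf w_i .$$
By (1) and (3), the plan is fair exactly when $\chi(\mathbf R)=ML^2$. Its loss is then an increasing affine function of $4R'+R''=2ML^2-R''$, with computable rational coefficients. We must therefore maximize $R''$ over fair plans.

For any functions $\alpha,\beta$ on $[0,14L]$, put
$$e_i(v)=z_i-(u_i-v)\big(w_i''(u_i+\beta(v))+w_i'\alpha(v)\big).$$
The pool equations give
$$R''=\sum_im_iz_i-\sum_{\text{pools}}\sum_iq_i\,e_i(v). \tag{4}$$
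We choose $\alpha$, and extend $\beta$, so that every $e_i(v)$ is nonnegative.

Let $v\le L$. Each ordinary type to the left of $v$ imposes the negative lower bound
$$\alpha(v)\ge-z_i/(v-u_i)-\sigma_i(u_i+\beta(v)).$$
Each ordinary type to the right imposes the upper bound
$$\alpha(v)\le z_j/(u_j-v)-\sigma_j(u_j+\beta(v)).$$
Also impose $\alpha(v)\le0$, which suffices for the five new types. These bounds are compatible by (C1). Choose $\alpha(v)$ in the interior of the resulting interval unless it is a single point. Then an ordinary type has $e_i(v)=0$ exactly when it belongs to a pair with $\Phi(v)=0$. Catalysts are covered by (C2).

Let $v>L$, and take $\beta(v)=0$. The products $\sigma u$ of the new types are $0,0,-12L,-13L,-42L$, a non-increasing sequence. Let $-\alpha(v)$ be this product for the last new type with $u\le v$, or $0$ if there is none. Then every $e_i(v)$ is nonnegative, and it is positive for the original ordinary types.

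By (4), every plan has $R''\le\sum_im_iz_i$. The certified plan attains this bound and has $\chi(\mathbf R)\in[0,ML^2]$. Extend it by pooling a fraction $\varphi$ of the first two new types at score $5L/2$, and by scoring all remaining supply at its own position. This leaves $R''$ unchanged and adds $\varphi ML^2$ to $\chi(\mathbf R)$. Some $\varphi\in[0,1]$ therefore makes the plan fair, which proves the first claim. Every optimal plan must then make all the terms $q_ie_i(v)$ in (4) vanish, which proves the second. ∎

**Links.** Write the price of an ordinary type as $z_i=r_i^2$, and call $r_i>0$ its *radius*. If $\beta=0$ on $(u_i,u_j)$, the Cauchy–Schwarz inequality gives
$$\min_v\Phi_{ij}(v)=\frac{(r_i+r_j)^2}{u_j-u_i}-(y_j-y_i), \tag{5}$$
attained only at $v=(r_ju_i+r_iu_j)/(r_i+r_j)$.

Let $\mathbf n_\lambda=(1/\lambda,\lambda)$. We call $(i,j)$ a *link* of parameter $\lambda$ if $P_j-P_i=(r_i+r_j)\mathbf n_\lambda$. Its *contact point* is $P_i+r_i\mathbf n_\lambda$. For a link the minimum (5) is zero, and it stays zero if the two radii change by opposite amounts.

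Suppose that $(i,j)$ and $(i',j')$ are links with the same parameter, and that the second contact point is the first plus $\delta(1/\lambda,-\lambda)$. With $\bar r=r_i+r_{j'}$ we have $P_{j'}-P_i=((\bar r+\delta)/\lambda,\ \lambda(\bar r-\delta))$. Hence
$$\min_v\Phi_{ij'}(v)=\delta^2/(u_{j'}-u_i). \tag{6}$$
This margin keeps parallel paths from interacting.

**Wires.** Fix a sufficiently small rational constant $\theta>0$. Let $N$ be an integer larger than a constant depending on $\theta$. Put $U=N^5$ and
$$G_t=(U,U)+t\,(11/5,\,-14).$$
Let $v_t$ be the first coordinate of $G_t$.

There are $W=N+3$ *wires*, labelled by $h\in\{\theta/W,2\theta/W,\dots,\theta\}$. Each is a path of ordinary types
$$B_0,\ C_0,\ D_0,\ A_1,\ B_1,\ C_1,\ D_1,\ \dots,\ A_N,\ B_N,\ C_N,\ D_N,\ A_{N+1}.$$
A *step* is a pair of consecutive types on a wire. A *row* is the set of types with the same name. The endpoints $B_0=G_0+(1,1)$ and $A_{N+1}=G_{N+1}-(1,1)$ have radius $1$ and are shared by all wires. Every other type belongs to a single wire.

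We begin with an *ideal layout*. At each *stage* $1\le t\le N$, put
$$A_t=G_t-(1,1)-h(19,35),\qquad B_t=G_t+(1,1)-h(19,35),$$
with radii $\ell_A=1+51h$ and $\ell_B=1-51h$.

For $0\le t\le N$, the types $C_t,D_t$ are obtained from $B_t,A_{t+1}$ and their radii $r_B,r_A$ by the following *connection rule*. Let
$$K_t=G_t+(11/10,-7)+h(22,-88),\qquad C_t=K_t-r_C\mathbf n_2,\qquad D_t=K_t+r_D\mathbf n_2,$$
where $r_C,r_D,\lambda,\lambda'$ solve
$$\begin{aligned}B_t-K_t-r_B\mathbf n_2&=(r_B+r_C)(\mathbf n_\lambda-\mathbf n_2),\\ K_t-A_{t+1}-r_A\mathbf n_2&=(r_A+r_D)(\mathbf n_{\lambda'}-\mathbf n_2).\end{aligned} \tag{7}$$
Then $(C_t,B_t)$, $(C_t,D_t)$ and $(A_{t+1},D_t)$ are links. The solution of (7) is a rational function of the data: a left side $(E_1,E_2)$ gives the parameter $\lambda=-E_2/(2E_1)$ and the sum of radii $E_2/(\lambda-2)$.

At $h=0$, both left sides equal $(-3/5,6)$ and all radii equal $1$. The types $A_t,B_t,C_t,D_t$ then lie at
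$$G_t+(-1,-1),\qquad G_t+(1,1),\qquad G_t+(3/5,-9),\qquad G_t+(8/5,-5). \tag{8}$$
For general $h$, the left sides of (7) that do not involve a shared endpoint are $(-3/5,6)\pm h(-31/2,155)$. The corresponding links have parameter $5$, and their contact points move with $h$ by $-44h(1/5,-5)$. The contact point $K_t$ of the middle link moves by $44h(1/2,-2)$. So (6) applies to all these links.

**Gates.** Stage $t$ has its own catalyst, with position $3v_t$ and price
$$z_t=12v_t^2(1+U^2\eta_t).$$
The small numbers $\eta_t$ will hold the values of the computation. Define
$$\beta_t(v)=\frac{z_t}{3v_t-v}-3v_t,\qquad \beta^0_t(v)=3v+\frac{3(v-v_t)^2}{3v_t-v},$$
so that $\beta_t=\beta_t^0$ when $\eta_t=0$. We take $\beta=\beta_t$ on the *window* $|v-v_t|\le1/4$ for $1\le t\le N$, and $\beta=0$ elsewhere.

We now modify $A_t,B_t$ slightly, so that each wire responds to $\eta_t$ with a chosen rational coefficient $c\in[0,2]$. We call the pair $(A_t,B_t)$ a *gate*. Put $(\bar v,\bar y)=G_t+h(32,16)$ and
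$$d=3v_t-\bar v,\qquad b_0=\frac{\bar v+\bar y}{2\bar v},\qquad k=\frac c{U^2},\qquad g=1+\frac k{b_0d},$$
$$b=\frac{2b_0}{1+g},\qquad a=gb,\qquad \gamma=\frac{2bkd}{12v_t^2}.$$
These satisfy $a^2-b^2=2bk/d$. Keep the positions $u_A=\bar v-\ell_A$ and $u_B=\bar v+\ell_B$, and set
$$r_A=a\ell_A,\quad r_B=b\ell_B,\quad \sigma_B=\tfrac12\big(a^2\ell_A+b^2\ell_B+\gamma(u_A+\beta_t^0(\bar v))\big),\quad \sigma_A=\sigma_B+\gamma .$$
Recompute $C_t,D_t$ by the connection rule. We call the resulting radii the *reference radii*.

If $r_A,r_B$ are replaced by $r_A+x$ and $r_B-x'$, substitution gives, inside the window,
$$\Phi_{AB}(\bar v+\nu)=\frac{(a\ell_A+x)^2}{\ell_A+\nu}+\frac{(b\ell_B-x')^2}{\ell_B-\nu}+\frac{2b(k+\zeta)}{1-\nu/d}-a^2\ell_A-b^2\ell_B-2bk, \tag{9}$$
where $\zeta=c\eta_t$.

**Lemma 3.5.** *Each gate has an analytic function $\Psi$, defined on a fixed neighbourhood of $0$, such that (9) has minimum zero when $x'=\Psi(x,\zeta)$. The minimizer is unique and is $O(|x|+|\zeta|)$. Moreover:*

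1. *$\Psi(x,\zeta)=gx+\zeta+O(x^2+\zeta^2)$, and the derivatives of $\Psi$ up to order three are $O(1)$.*
2. *The second derivatives at $0$ are rationals computable in polynomial time. They are within $O(\theta+N/U)$ of those of $x+\zeta+\zeta^2/4$.*
3. *If $c=0$, then $\Psi(x,0)=x$.*

Consider a wire with coefficients $c_1,\dots,c_N$. Put
$$x_1=0,\qquad x_{t+1}=\Psi_t(x_t,c_t\eta_t),\qquad F(\eta)=x_{N+1}. \tag{10}$$
For $1\le t\le N$, add $x_t,\,-x_{t+1},\,x_{t+1},\,-x_{t+1}$ to the reference radii of $A_t,B_t,C_t,D_t$. Every step except the last then has $\min\Phi=0$. The last step has this property exactly when $F(\eta)=0$. Thus catalysts act as variables and wires act as equations.

The linear part of $F$ is $\sum_t\bar c_t\eta_t$, where $\bar c_t=c_t\prod_{t'>t}g_{t'}$. We call the $\bar c_t$ the *weights* of the wire. Any rational weights in $[0,2]$ can be obtained exactly, by choosing the $c_t$ from last to first. Each of our wires will have at most three nonzero weights.

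**Evaluating the program.** The wires have the following roles.

- One wire has all weights zero. Two wires have a single weight, equal to $1$, at stage $1$.
- Each stage $t\ge2$ has a *defining wire*, with weight $1$ at $t$ and no weight after $t$.
- The *test wire* has a single weight, equal to $1$, at the stage that holds the output.

The defining wire of stage $2$ is the *seed wire*, and it has no other weight. On this wire alone, we apply the last connection rule as if $A_{N+1}$ had radius $1-\varepsilon$. Its equation becomes $F(\eta)=\varepsilon$.

**Proposition 3.6.** *Given $\Pi$, one can choose $N=O(|\Pi|^2)$ and the weights in polynomial time so that the following holds for every $\varepsilon>0$ below an absolute constant. There is $\eta$ with $\eta_1=0$ and $\|\eta\|_\infty=O(\varepsilon)$ that satisfies the equations of all wires other than the test wire. On the test wire, $F(\eta)>0$ if $\operatorname{val}(\Pi)>0$, and $F(\eta)<0$ otherwise.*

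Take $\varepsilon=2^{-N^\kappa}$ for a large constant integer $\kappa$. Let $T$ be the type $D_N$ of the test wire. We use the prices given by this $\eta$ and by (10), with one exception: the radius of $T$ is its reference radius plus $\max\{0,-F(\eta)\}$, where $F$ belongs to the test wire.

**Proposition 3.7.** *These prices and $\beta$ form a certificate. Inequality (C1) is strict for every pair that is not a step. Exactly one step containing $T$ has $\min\Phi=0$. It is $(A_{N+1},T)$ if $\operatorname{val}(\Pi)>0$, and $(C_N,T)$ otherwise.*

**Proposition 3.8.** *One can compute in polynomial time, without knowing $\eta$, rational supplies for which a certified plan exists.*

Section 6 proves these statements and deduces the theorems.

## 4 Discussion and open questions

Theorem 3.1 is conditional on $\mathrm{PosSLP}\notin\mathrm P$. The next fact explains why an arithmetic assumption is natural here.

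**Proposition 4.1.** *For every instance, the minimum fair loss is attained. It is the value of a second-order cone program with $O(|I|^3)$ variables and constraints, which can be written down in polynomial time.*

NP-hardness of comparing the minimum loss with a rational would therefore imply NP-hardness of exact semidefinite feasibility.

Our lower bound applies to algorithms whose output is optimal or close to an optimal assignment. It does not apply to algorithms that promise only a nearly minimal loss, since $T$ has exponentially small mass. We also do not treat the separate question of Kleinberg et al. on the existence of a non-constant fair assignment.

Two sharper statements remain open. We do not know whether the gap $\Delta$ can be made constant. Nor do we know whether the comparison problem in Theorem 3.2 is itself PosSLP-hard.

## 5 Conclusion

When the feature reveals the group, the best calibrated and balanced score has a closed form. For general features, finding it is PosSLP-hard, even with two groups, equal base rates and unrestricted randomization. Unless PosSLP is in P, the polynomial-time algorithm for minimum loss that Kleinberg, Mullainathan and Raghavan asked for does not exist.

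## 6 Omitted proofs

**Proof of Lemma 3.5.** Regard (9) as an analytic function of $(x,x',\zeta,\nu)$ and of the parameters $(a,b,\ell_A,\ell_B,k,1/d)$. For every gate, these parameters are within $O(\theta+N/U)$ of $(1,1,1,1,0,0)$. At this limiting point, with $x=x'=\zeta=\nu=0$, we have
$$\Phi=\partial_\nu\Phi=0,\qquad \partial_{x'}\Phi=-2,\qquad \partial_\nu^2\Phi=4 .$$
The implicit function theorem solves $\Phi=\partial_\nu\Phi=0$ for $(x',\nu)$. The solution is jointly analytic in $(x,\zeta)$ and the parameters on a fixed neighbourhood, which gives uniform bounds on its derivatives. There (9) is strictly convex in $\nu\in(-\ell_A,\ell_B)$, so the critical point is the unique minimizer.

For an actual gate, the identity $a^2-b^2=2bk/d$ shows that $(x',\nu)=(0,0)$ is the solution at $(x,\zeta)=(0,0)$. The linearized equation is $2ax-2bx'+2b\zeta=0$, which proves the first item.

Differentiating twice expresses the second derivatives at $0$ as fixed rational functions of the parameters. At the limiting point, the equation for the minimum reads $(2+x-x')^2/2+2\zeta=2$. Hence
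$$\Psi=x+2-2\sqrt{1-\zeta}=x+\zeta+\zeta^2/4+O(|\zeta|^3),$$
which proves the second item.

If $c=0$ and $\zeta=0$, then $a=b$ and the minimum of (9) is $(2a+x-x')^2/2-2a^2$. This proves the third. ∎

**Proof of Proposition 3.6.** We obtain squaring from curvature at a very small scale. This device is also used for continuous constraint satisfaction by Miltzow and Schmiermann (2021).

*Two operations.* By Lemma 3.5, stages of weight zero act as the identity in (10). Each $F$ is therefore a composition of at most three gate functions. It depends only on the variables with nonzero weight, and its derivatives up to order three are $O(1)$. A defining wire has $\partial F/\partial\eta_t(0)=1$. The implicit function theorem thus determines $\eta_t$ from the earlier variables on a fixed neighbourhood of zero, with uniform derivative bounds.

A wire with weights $(c,c',1)$ on $(\eta,\eta',\eta'')$ implements the *linear operation*
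$$\eta''=-c\eta-c'\eta'+O(\eta^2+\eta'^2). \tag{11}$$
One of the two inputs may be omitted.

To square $\eta$, use a wire with weights $(1,1)$ on $(\eta,\eta')$ and a wire with weights $(2,2,1)$ on $(\eta,\eta',\eta'')$. The linear terms cancel exactly. So $\eta''=-\omega\eta^2+O(|\eta|^3)$ for a rational $\omega$ computable in polynomial time.

For the limiting gate function, the first equation gives $\eta+\eta'=-\eta^2/2+O(|\eta|^3)$. The second gives $2(\eta+\eta')+2\eta^2+\eta''=O(|\eta|^3)$. Thus $\omega=1$ in the limit, and $\omega\in[1/2,2]$ for small $\theta$ and large $N$. A third wire with weights $(1/\omega,1)$ on $(\eta'',\eta''')$ completes the *squaring operation*
$$\eta'''=\eta^2+O(|\eta|^3). \tag{12}$$

*Rewriting the program.* Replace the output by $2\operatorname{val}(\Pi)-1$, a nonzero integer. We rewrite the program with exact versions of (11) and (12), using $c,c'\in\{1/4,1\}$, and give each entry a level. The input $1$ has level $0$. A linear operation takes distinct entries of a common level and keeps that level. Squaring raises the level by one.

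Linear operations provide copies, sums and differences. The identity $xy=\frac14((x+y)^2-(x-y)^2)$ provides products, one level higher. After each product in $\Pi$, raise all earlier values of $\Pi$ by one level, multiplying each by the current copy of $1$. The new program has $n=O(|\Pi|^2)$ operations. We pad it so that $n$ exceeds any required constant. Its entries are at most $\Gamma=2^{2^n}$ in absolute value.

*Running the program.* Set $\eta_1=0$, which satisfies the equations of the first three wires. The seed wire gives $\eta_2=\varepsilon+O(\varepsilon^2)$. Apply (12) successively $3n$ times. Each output is positive and at most twice the square of its input, so the final value $\delta$ satisfies
$$0<\delta\le(4\varepsilon)^{2^{3n}}\le2^{-2^{3n}}.$$
Run the rewritten program through (11) and (12), with $\delta$ in place of the input $1$. In total this uses $N=O(n)$ stages.

Divide each entry of level $j$ by $\delta^{2^j}$. Let $E$ be the largest difference so far between a normalized entry and its exact value. While $E\le1$, one operation increases it to at most $3\Gamma E+O(\delta\Gamma^3)$. By induction, all differences are at most
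$$O\big(n(3\Gamma)^n\Gamma^3\delta\big)<1/2$$
for large $n$. The output variable therefore has the sign of $2\operatorname{val}(\Pi)-1$. By Lemma 3.5, so does $F$ on the test wire.

The entries of the program are at most $2\Gamma\delta=O(\varepsilon)$ in absolute value. The seed, its successive squares and the auxiliary variables of the squaring operations are also $O(\varepsilon)$. ∎

**Proof of Proposition 3.7.** We first compare the final data with the ideal layout. At every gate,
$$b_0^2=\bar y/\bar v+O(N^2/U^2),\qquad \bar y/\bar v=1+O(N/U),$$
and $a-b_0$, $b-b_0$ and $\gamma$ are $O(U^{-3})$. Hence $\sigma_A$ and $\sigma_B$ equal $b_0^2+O(U^{-2})$. The points and reference radii of $A_t,B_t$ are therefore within $O(N^2/U)=O(N^{-3})$ of their ideal values.

The connection rule is smooth near the ideal data, and the seed and (10) cause changes of size $O(\varepsilon)$. So all final points and radii are within $O(N^{-3})$ of the ideal layout. In particular, points are within $O(\theta)$ of (8), radii are $1+O(\theta)$, and every $\sigma_i$ is $1+O(N/U)$.

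*Condition (C2).* It holds for the free catalyst because $\beta\ge0$. For the catalyst of stage $t$, it holds outside the windows because $z_t\ge(3v_t)^2$.

In the window of stage $t$, we need $\beta_t\le\beta_{t'}$ for all $t'$. There $\beta_t^0(v)-3v\le1/U$, while $\beta_{t'}^0(v)-3v\ge5/U$ for $t'\ne t$. The perturbations $\beta_{t'}-\beta_{t'}^0$ are $O(\varepsilon U^3)$, so the order is preserved.

*Condition (C1).* Let $u_i<u_j$, and put $\Delta u=u_j-u_i$, $\Delta y=y_j-y_i$ and $\bar r=r_i+r_j$. There are four cases.

1. *The same row.* The interval $(u_i,u_j)$ meets no window. Both $\Delta u$ and $\Delta y$ are $O(\theta)$, so (5) is positive.

2. *Rows at distance at least two.* In (8), advancing by two rows adds $(8/5,-8)$ or $(3/5,-6)$. Advancing by three adds $(13/5,-4)$, $(1/5,-16)$ or $(6/5,-18)$. Longer advances are sums of these. Hence $\Delta y<0$ and $\sigma_j<\sigma_i$, so $\Phi_{ij}>0$ for any $\beta\ge0$.

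3. *Consecutive rows other than $(A_t,B_t)$.* The interval lies within $O(\theta)$ of $v_t+[3/5,8/5]$, so it meets no window. Steps that do not contain $T$ have minimum zero, by (10) and Proposition 3.6. Pairs containing a shared endpoint are all steps. For types on different wires, (6) gives a minimum of at least $(\theta/W)^2$ in the ideal layout. Since $\Delta u\ge1/3$, expression (5) is Lipschitz in the data, and an error of $O(N^{-3})$ leaves it positive.

4. *The rows $(A_t,B_t)$.* Outside the window of stage $t$, we have $\beta=0$ on $(u_i,u_j)$. The first two terms of $\Phi_{ij}$ sum to at least $4/3+4/5-O(\theta)$, while $\Delta y=2+O(\theta)$. Thus $\Phi_{ij}>0$ there.

   Inside the window, steps have minimum zero by Lemma 3.5. For the other pairs, use $\beta=3U+O(N)$ and $\sigma_j-\sigma_i=(\Delta y-\sigma_i\Delta u)/u_j$ to get
   $$\Phi_{ij}(v)\ge\frac{\bar r^2}{\Delta u}-(4\Delta y-3\Delta u)-O(N/U).$$
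   Let $i,j$ lie on the wires $h\ne h'$, and put $\delta=h'-h$. In the ideal layout, $\bar r=2-51\delta$, $\Delta u=2-19\delta$ and $\Delta y=2-35\delta$. Thus $\Delta u=\bar r+32\delta$ and $4\Delta y-3\Delta u=\bar r-32\delta$. It follows that $\Phi_{ij}(v)\ge(32\delta)^2/3-O(N^{-3})>0$.

It remains to treat the two steps containing $T$. Write $F$ for the value of the test wire. Relative to the reference radii, the sum of radii on $(C_N,T)$ has increased by $\max\{F,0\}$. On $(A_{N+1},T)$ it has increased by $\max\{-F,0\}$. Since $F\ne0$, formula (5) shows that one minimum is zero and the other is positive, as stated. ∎

**Proof of Proposition 3.8.** To each step with $\min\Phi=0$, attach the pool (2) at its minimizer. A link uses the free catalyst. This is allowed because $\Delta y/\Delta u=\lambda^2>3$ implies $\sigma_j>\sigma_i$. A gate uses the catalyst of its stage, which is allowed because $\gamma\ge0$. By the choice of $\beta$, all these pools are tight.

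Let $Q$ be the matrix whose columns are the pools of the steps not containing $T$. Its row indices are all types except $T$ and the free catalyst. It has $W(4N+3)-2$ columns and $W(4N+2)+N+1$ row indices, so it is square. Let $Q_0$ be the same matrix for $\varepsilon=0$, $\eta=0$ and the reference radii. The matrix $Q_0$ is rational and computable in polynomial time. By (5) and Lemma 3.5, the entries of $Q-Q_0$ are $O(\varepsilon)$.

We claim that $Q_0$ is invertible. Take a vector orthogonal to all its columns. Write its entry at an ordinary type as $2r_i\delta_i$, and its entry at the catalyst of stage $t$ as $12v_t^2U^2\hat\eta_t$. By (2), a link gives $\delta_i+\delta_j=0$, and a gate gives $a\delta_A+b\delta_B+bc\hat\eta_t=0$. So on every wire other than the test wire, the numbers $\hat x_t=\delta_{A_t}$ satisfy
$$\hat x_{t+1}=g_t\hat x_t+c_t\hat\eta_t .$$
The values $\hat x_1=-\delta_{B_0}$ and $\hat x_{N+1}$ are common to these wires.

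The wire with no weights gives $\hat x_{N+1}=\hat x_1$. Each of the two wires with a single weight at stage $1$ then gives $(g-1)\hat x_1+\hat\eta_1=0$. Their values of $g$ differ, because $b_0$ and $d$ are both positive and strictly decreasing in $h$. Hence $\hat x_1=\hat x_{N+1}=\hat\eta_1=0$. The defining wires now give $\hat\eta_2=\dots=\hat\eta_N=0$ in turn. Propagating from $B_0$ along each wire, and up to $C_N$ on the test wire, shows that every $\delta_i$ vanishes. This proves the claim, and Cramer's rule gives $\|Q_0^{-1}\|\le2^{\operatorname{poly}(N)}$.

Give $T$ the supply $\varepsilon$, and give the free catalyst the supply $2W(4N+3)$. Give the other types the supplies $Q_0\mathbf 1$. These are positive, since $Q_0$ is nonnegative and invertible.

Put all of $T$ into its one tight pool. This uses a vector $f$ of other supplies with $\|f\|_\infty=O(\varepsilon)$. If $\kappa$ is large enough, the system $Q\xi=Q_0\mathbf 1-f$ has a solution with all entries in $[1/2,2]$. Use the remaining pools with these multiplicities. This exhausts every type except the free catalyst. Each pool (2) uses at most one unit of the free catalyst, so its supply suffices. Its remainder forms a pool with score $0$, and the plan is certified. ∎

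**Proof of Theorem 3.1.** Positions, directions and supplies are rationals computable in polynomial time. They do not involve $\eta$, which appears only in the certificate. Apply Lemma 3.4 with $L=4U$, using Propositions 3.7 and 3.8.

Every optimal assignment gives $T$ the score $v/(56U)$, where $v$ is the unique minimizer of its one tight step. By (5) and (8), $v=v_N+7/5+O(\theta)$ if $\operatorname{val}(\Pi)>0$, and $v=v_N+11/10+O(\theta)$ otherwise. Take $\tau=(v_N+5/4)/(56U)$ and $\Delta=1/(560U)$. ∎

**Proof of Theorem 3.2.** By binary search, find rationals $s_l>0$ such that $\tau_l=\sqrt{n_l}/s_l$ satisfies $\tau_l^2\in[3,5]$. Let $O_l=(20k+2l,\,20k-10l)$ and $r_l=(\tau_l+2)/4$. For each $l$, introduce three ordinary types:

| point | $O_l$ | $O_l+(1,\tau_l^2)$ | $O_l+(1/2,8)$ |
|---|---|---|---|
| supply | $2s_l$ | $s_l$ | $s_l$ |
| radius | $r_l$ | $\tau_l-r_l$ | $2-r_l$ |

Points and supplies are rational, and radii are positive. Add the free catalyst with supply $2\sum_ls_l$, and take $\beta=0$.

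By (5), the two pairs joining $O_l$ to the other types with index $l$ have minimum zero. Every other pair with $u_i<u_j$ has $y_j<y_i$. We therefore have a certificate.

In the two tight pairs, $\sigma_j>\sigma_i$ and $q_i/q_j$ is the inverse ratio of the radii. Exhausting the two right types uses $s_l(\tau_l+2-2r_l)/r_l=2s_l$ units of $O_l$, and at most $2s_l$ units of the free catalyst. This gives a certified plan, and
$$\sum_im_iz_i=\sum_ls_l\Big(\tfrac34\tau_l^2+3\Big)-\sum_l\sqrt{n_l}.$$
Lemma 3.4 gives the formula for the loss.

For distinct primes, the field $\mathbb Q(\sqrt{n_1},\dots,\sqrt{n_k})$ has degree $2^k$ (Besicovitch, 1940). The $2^k$ sums $\sum_l\pm\sqrt{n_l}$ are then distinct conjugates, which gives the degree. ∎

**Proof of Proposition 4.1.** Discard types that have zero mass in both groups. For each score $v$ of a calibrated assignment, the vector with entries $\mathbb P(V=v\mid X=i)(p_i-v)$ is orthogonal to $\mu_1$ and $\mu_2$.

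Every vector of a subspace is a sum of vectors of minimal support in that subspace whose signs agree with its own (Rockafellar, 1969). Here these minimal vectors $c$ have at most three nonzero entries and contain both signs. There are $O(|I|^3)$ of them up to positive scaling.

The assignment thus splits into pieces that use a fraction $\lambda c_i/(p_i-v)$ of type $i$, and a remainder scored at its own risk. A piece adds $\lambda\sum_i\mu_s(i)c_ip_i$ to $\mathcal R_s$, whatever the value of $v$.

For each $c$, introduce variables $\lambda_c\ge0$ and $\nu_c$, and a variable $f_{ci}\ge0$ for each $i$ in its support. Impose
$$\operatorname{sign}(c_i)(\lambda_cp_i-\nu_c)\ge0,\qquad f_{ci}\operatorname{sign}(c_i)(\lambda_cp_i-\nu_c)\ge|c_i|\lambda_c^2,\qquad \sum_cf_{ci}\le1 .$$
The first two constraints describe rotated second-order cones. A piece satisfies them with $\nu=\lambda v$, so the sum of all pieces with the same $c$ does too.

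Conversely, a feasible point gives a calibrated assignment. Use one piece with score $\nu_c/\lambda_c$ for each $\lambda_c>0$, and score all unused mass at its own risk. Constraint (1) and the loss are affine in the $\lambda_c$. The feasible set is compact, and it is nonempty because the constant score is fair. ∎
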